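\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\Fcal{\mathcal F}
\def\Hcal{\mathcal H}
\def\Dcal{\mathcal D}
\def\Ncal{\mathcal N}
\def\Pcal{\mathcal P}
\def\var{{\rm var}}
\def\one{\mathbf 1}

\begin{document}
\title{Optimal Detection of Short Signal Segments\\ in Unknown Non-Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the optimal rate for detecting a short H\"older segment at an unknown location in independent non-Gaussian noise. The conditions on the noise density allow kinks, cusps, jumps and heavy tails, and the rate is an explicit function of its first two moduli of smoothness. For sufficiently short segments the rate is attained by one detector that is valid under every i.i.d.\ noise and knows neither the noise distribution nor the length or smoothness of the signal. Fisher information does not determine the rate. For every smoothness $\alpha>0$ there is noise with finite Fisher information in which signals polynomially weaker than the Gaussian limit can be detected, and Laplace noise is an example when $\alpha<1/2$. For non-smooth noise with finite Fisher information, we also find the exact exponent of the segment length up to which ignorance of the noise costs nothing.
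\end{abstract}

\noindent{\bf Keywords:} adaptive testing, distribution-free test, modulus of smoothness, optimal rate, scan statistics, signal segments.

\noindent{\bf AMS Subject Classification:} Primary: 62G10; Secondary: 62C20, 62G20, 62G35.

\newpage

\section{Introduction}

Copy number variants, binding sites and planetary transits all appear as a short stretch of a long sequence of measurements that departs from the background. When the background is Gaussian, the limits of detection are well understood. Constant segments were treated by Arias-Castro, Donoho and Huo (2005) and Jeng, Cai and Li (2010). Cai and Yuan (2014) obtained the optimal rates for segments of known shape, of arbitrary shape, and of H\"older smoothness $\alpha$.

In practice the noise is rarely Gaussian and its distribution is rarely known. For constant segments one can use local medians (Cai, Jeng and Li, 2012), or permutations and ranks (Arias-Castro, Castro, T\'anczos and Wang, 2018). Cai and Yuan (2014) suggested that local medians could also extend their results to unknown noise, and left the problem open. Local medians produce approximately Gaussian data (Cai and Zhou, 2009), so the aim of that approach is to recover the Gaussian rates. We show that these rates can be recovered under any noise, but that they are often not optimal. We find the optimal rates and construct a detector that attains them.

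\subsection{Detection in Non-Gaussian Noise}

We observe
$$
X_i=\mu_i+\epsilon_i,\qquad i=1,\ldots,n,
$$
where the $\epsilon_i$ are independent with a common density $p$. No moments or symmetry are assumed. Under $H_0$ all $\mu_i$ vanish. Under $H_1$ there is a segment $S=(j,j+d]$ such that $\mu_{j+i}=f(i/d)$ for $1\le i\le d$, and $\mu_i=0$ outside $S$. Throughout,
$$
L=\log n\qquad\mbox{and}\qquad L\ll d\le n^\xi\quad\mbox{for some }\xi<1.
$$

For $\alpha>0$ and $r=\lceil\alpha\rceil-1$, let $\Hcal_\alpha(M)$ consist of the functions on $[0,1]$ with $|f|\le M$ and $|f^{(r)}(x)-f^{(r)}(y)|\le M|x-y|^{\alpha-r}$. Let $\Hcal_0(M)$ consist of all functions with $|f|\le M$, so that $\alpha=0$ is the case of arbitrary bounded signals. The amplitude $A$ is measured on the sampling grid, $A^2=d^{-1}\sum_{i=1}^df^2(i/d)$, and we write
$$
\Fcal(\alpha,M,\rho)=\{f\in\Hcal_\alpha(M):A\ge\rho\}.
$$

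The risk $R_p(\Delta;\Fcal)$ of a possibly randomized test $\Delta$ is its type I error plus its largest type II error over $f\in\Fcal$ and all locations. The test is consistent if its risk tends to zero, and $\Fcal$ is undetectable if the infimum of the risk over all tests tends to one. We call $\gamma$ the optimal rate if, for some positive constants $\overline c$ and $\underline c$, the class $\Fcal(\alpha,M,\overline c\gamma)$ admits a consistent test and $\Fcal(\alpha,M,\underline c\gamma)$ is undetectable. For Gaussian noise, the rate found by Cai and Yuan (2014) is
\begin{equation}\label{eq:gauss}
(L/d)^{1/2}+\min\left\{(L/d^2)^{\alpha\over4\alpha+1},\ (L/d)^{1/4}\right\}.
\end{equation}

\subsection{Summary of Results}

Let $\nu(d\omega)=(2\pi)^{-1}|\bE e^{{\rm i}\omega\epsilon_1}|^2d\omega$. For $a>0$ define
$$
I(a)=\int\min(\omega^2,a^{-2})\,\nu(d\omega),\qquad J(a)=\int\min(\omega^2,a^{-2})^2\,\nu(d\omega).
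$$
These are versions of $\int(p')^2$ and $\int(p'')^2$ at resolution $a$. For $0<a\le1$ put
$$
m(a)=\lceil d\,a^{1/\alpha}\rceil,\qquad u(a)=m(a)\,a^2I(a),
$$
with $m(a)=1$ if $\alpha=0$. Thus $m(a)$ is the width of the narrowest H\"older bump of height $a$, and $u(a)$ measures the information in one such bump. Our main result is that, under two regularity conditions, the optimal rate $\gamma$ is given by
\begin{equation}\label{eq:rate}
\gamma^2=\sup_{a\le1:\,u(a)\le1}\Phi_1(a)+\sup_{a\le1:\,u(a)\le L}\Phi_2(a),
\end{equation}
where
$$
\Phi_1(a)=\min\left\{a^2,\left({L\over d\,[J(a)+m(a)I^2(a)]}\right)^{1/2}\right\},\qquad
\Phi_2(a)=\min\left\{a^2,{L\over d\,I(a)}\right\}.
$$

We say that $p$ has \emph{regularity} $s\in(0,2]$ if it is bounded and $J(a)\asymp a^{2s-4}$ on $(0,1]$. The normal, logistic and Cauchy densities have $s=2$, the Laplace density has $s=3/2$, and the exponential density has $s=1/2$. For $1<s\le2$, formula (\ref{eq:rate}) gives
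\begin{equation}\label{eq:regular}
\gamma\asymp(L/d)^{1/2}+\min\left\{(L/d^2)^{\alpha\over4\alpha+1},\ (L/d)^{1/4}\,d^{-{(2-s)\alpha\over2+4(2-s)\alpha}}\right\},
\end{equation}
and for $0<s<1$ it gives
\begin{equation}\label{eq:irregular}
\gamma\asymp(L/d)^{1+2\alpha\over2+4s\alpha}+L^{1/4}d^{-{1+4\alpha\over4+8s\alpha}}.
\end{equation}

The Gaussian rate is the case $s=2$. If $\alpha>0$, $s>1$ and $d$ is a power of $n$, then (\ref{eq:regular}) is polynomially smaller than (\ref{eq:gauss}) exactly when
$$
s<\min\left\{2,\ 1+{1\over4\alpha}\right\}.
$$
Such noise exists for every $\alpha>0$ and can have finite Fisher information. For Laplace noise and $0<\alpha<1/2$, for instance,
$$
\gamma\asymp\left\{\begin{array}{ll}
d^{-1/2}L^{1/2}&{\rm if\ }d\le L^{2\alpha+1},\\[2pt]
d^{-{2\alpha\over4\alpha+1}}L^{\alpha\over4\alpha+1}&{\rm if\ }L^{2\alpha+1}<d\le L^{1+\alpha\over1-2\alpha},\\[2pt]
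d^{-{1+2\alpha\over4+4\alpha}}L^{1/4}&{\rm if\ }d>L^{1+\alpha\over1-2\alpha}.
\end{array}\right.
$$
The transition that occurs at $\alpha=1/4$ in Gaussian noise thus moves to $\alpha=1/2$. In Gaussian noise, smoothness below $1/4$ does not improve the rate for long segments. In Laplace noise, any positive smoothness does. The same exponents arise in the classical problem with a known location.

The rate (\ref{eq:rate}) can be attained without knowing $p$, because most of the sequence is free of signal and can be used to estimate $p$. For noise of regularity $s$ this works whenever $d\le n^{2s/(2s+1)}$. For $1<s<2$ we show that no detector can improve this exponent uniformly over such noise.

The closest earlier results concern a known location and a known noise distribution. In Gaussian white noise the rate is $d^{-2\alpha/(4\alpha+1)}$ (Ingster, 1993). Grama and Nussbaum (2002) proved that non-Gaussian regression is asymptotically equivalent to Gaussian regression if $\alpha>1/2$, if $\sqrt p$ has $L_2$ smoothness above $1+1/(2\alpha)$, and if a moment condition holds. At the irregular end, Rei{\ss} and Wahl (2019) obtained the $L_2$ testing rate $d^{-(\alpha+1/4)/(\alpha+1)}$, for $\alpha\le1$, in the Poisson boundary model that corresponds to one-sided noise. This exponent is the one in the second term of (\ref{eq:irregular}) at $s=1/2$. Formula (\ref{eq:rate}) connects these cases. To our knowledge the formula, and the rates for $s\notin\{1/2,2\}$, are new even for known noise. Adaptation to a noise-dependent rate has been studied for a single location parameter; see Wang and Gao (2026).

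Section \ref{sec:known} states the conditions and the lower bound. Section \ref{sec:unknown} constructs the detector, and Section \ref{sec:location} treats a known location. Section \ref{sec:disc} discusses what remains open. The proofs are in Section \ref{sec:proof} and the Appendix.

\section{Noise of a Known Distribution}\label{sec:known}

Write $p_t=p(\cdot-t)$. By Plancherel's identity,
\begin{equation}\label{eq:moduli}
\|p_t-p\|_2^2\le4t^2I(t),\qquad\|p_t+p_{-t}-2p\|_2^2\le16t^4J(t).
\end{equation}
Conversely, the averages of the left sides over $t\in(0,a)$ are at least constant multiples of $a^2I(a)$ and $a^4J(a)$. So these two quantities are equivalent to the squared first and second $L_2$ moduli of smoothness of $p$. We use two conditions, in which $\chi^2(q,p)=\int(q-p)^2/p$.
\begin{itemize}
\item[(C1)] $\|p\|_\infty\le C_0$, and $\nu(|\omega|>\lambda)\le C_0\lambda^{-4}\int_{|\omega|\le\lambda}\omega^4\,\nu(d\omega)$ for all $\lambda\ge1$.
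\item[(C2)] There are $t_0>0$ and a random sign $\sigma$, possibly degenerate, such that for $0<t\le t_0$,
$$
\chi^2(p_{\sigma t},p)\le C_0t^2I(t)\ \mbox{ a.s.},\qquad\chi^2(\bE_\sigma p_{\sigma t},p)\le C_0t^4J(t).
$$
\end{itemize}

Condition (C1) excludes long gaps in the spectrum of $p$. Condition (C2) says that (\ref{eq:moduli}) survives the weight $1/p$, and is needed only for lower bounds. By (\ref{eq:moduli}) and Taylor's formula, it holds with a symmetric sign if $p$ is bounded away from zero on compact sets and, for some $R$,
$$
\int_{|x|>R}\ \sup_{|t|\le t_0}{p^{(k)}(x+t)^2\over p(x)}\,dx<\infty,\qquad k=1,2.
$$
This criterion asks for no smoothness on the remaining compact set. It covers the normal, logistic and Student densities. It also covers $p(x)\propto\exp(-|x|^{s-1/2})$, $1/2<s<2$, which has regularity $s$ and has finite Fisher information when $s>1$. The exponential density satisfies (C2) with $\sigma\equiv1$, since $\chi^2(p_t,p)=e^t-1$.

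\begin{theorem}\label{th:lower}
Assume (C1) and (C2), and let $\alpha\ge0$ and $M>0$. There is a constant $\underline c>0$ such that $\Fcal(\alpha,M,\underline c\gamma)$ is undetectable, with $\gamma$ given by (\ref{eq:rate}). This holds even if $p$ and $d$ are known.
\end{theorem}

The term $\Phi_2$ is the cost of finding a known pattern of bumps of height $a$. The term $\Phi_1$ corresponds to bumps with unknown positions and signs, which can be noticed in two ways. Observations within a bump move together, and this contributes $mI^2$. The bumps also blur the marginal distribution of the observations, and this contributes $J$. If $p$ has a kink, then $J(a)\to\infty$ as $a\to0$, and the blur caused by many low bumps is easy to see. The hardest signals can then be sparse collections of bumps that are much taller than $A$.

\begin{proposition}\label{pr:rates}
A density of regularity $s$ satisfies (C1). The rate (\ref{eq:rate}) reduces to (\ref{eq:regular}) if $1<s\le2$, and to (\ref{eq:irregular}) if $0<s<1$.
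\end{proposition}

\section{Noise of an Unknown Distribution}\label{sec:unknown}

We read indices modulo $n$ and scan all windows $W=(j,k]$ of length at most $n/8$. Each $i\in W$ has the partner $X_i'=X_{i+\lfloor n/2\rfloor}$. The $\lfloor n/8\rfloor$ observations following position $j+\lceil n/4\rceil$ form the training sample of $W$. For $n\ge16$ the window, its partners and its training sample are disjoint.

Let $K$ be a kernel whose Fourier transform $\hat K$ is smooth and even, takes values in $[0,1]$, equals one on $[-1,1]$, and vanishes outside $[-2,2]$. Put $K_b=b^{-1}K(\cdot/b)$ and $\Dcal=\{2^l:l\in\mathbb Z,\ |l|\le\log^2n\}$. From the training sample we compute a list of $O(n)$ bounded, square integrable estimates of $p$, called pilots. The default list consists of the kernel estimates with kernel $K$ and a bandwidth in $\Dcal$, each truncated to $[0,T]$ for some $T\in\Dcal$.

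For a pilot $q$ and $b\in\Dcal$, define two scores and the corresponding paired differences,
$$
g_1=-(q*K_b)',\qquad g_2=(q*K_b)'',\qquad D_{li}=g_l(X_i)-g_l(X_i').
$$
Write ${\rm SN}(z_i)=\sum_iz_i/(\sum_iz_i^2)^{1/2}$, with $0/0=0$. The first two statistics are
$$
T_1={\rm SN}(D_{1i}:i\in W),\qquad T_2={\rm SN}(D_{2i}:i\in W).
$$

For the third, cut $W$ into consecutive bins of a common length, and discard any remainder. Let $B(i)$ be the bin containing $i$, and let $\zeta_i$ be independent fair coins with values in $\{0,1\}$. For $\tau\in\Dcal\cup\{0\}$ and $\tau'\in\Dcal$, put $h(y)={\rm sign}(y)\min\{(|y|-\tau)_+,\tau'\}$ and
$$
T_3={\rm SN}\Big((1-\zeta_i)\,D_{1i}\ h\Big(\sum_{l\in B(i)}\zeta_lD_{1l}\Big)\Big).
$$
Let $\Ncal$ be the number of statistics obtained from all windows, pilots, bin lengths, and values of $b$, $\tau$ and $\tau'$. The detector $\Delta_n$ rejects $H_0$ if one of them exceeds $(2\log(2n\Ncal))^{1/2}$ in absolute value. For large $n$ we have $\Ncal\le n^5$, so the threshold is at most $4\sqrt L$.

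The statistic $T_2$ looks for blur. It is a multiscale relative of the heterogeneity score $p''/p$ of Neyman and Scott (1966); the quantity $\int(p'')^2/p$ also appears in the work of Kitada and Sato (1989) on random translations. The statistic $T_3$ is a thresholded version of the hybrid linear and quadratic statistic of Cai and Yuan (2014), split and studentized in the manner of Kim and Ramdas (2024). Calibration by symmetry goes back to Efron (1969), and estimated scores to Stone (1975).

\begin{theorem}\label{th:upper}
Under any i.i.d.\ noise, the type I error of $\Delta_n$ is at most $1/n$. Suppose that $p$ satisfies (C1), and that with probability tending to one a training sample from $p$ yields a pilot $q$ with
\begin{equation}\label{eq:pilot}
\|q\|_\infty\le C,\qquad\|q-p\|_2^2\le\delta_nL/d,
\end{equation}
for some constant $C$ and some $\delta_n\to0$. Then for all $\alpha\ge0$ and $M>0$ there is a constant $\overline c$ such that $\Delta_n$ is consistent for $\Fcal(\alpha,M,\overline c\gamma)$.
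\end{theorem}

If $p$ is known, we may take $q=p$. Theorems \ref{th:lower} and \ref{th:upper} then show that (\ref{eq:rate}) is the optimal rate for every $\xi<1$. If $p$ is unknown, we have the following.

\begin{corollary}\label{co:default}
Let $\Delta_n$ use the default pilots.
\begin{itemize}
\item[(i)] For every $p$ satisfying (C1) there is $\xi(p)>0$ such that $\Delta_n$ attains the rate (\ref{eq:rate}) for all $\alpha$ and $M$ whenever $d\le n^{\xi(p)}$. If $p$ has regularity $s$, one may take $\xi(p)=2s/(2s+1)$.
\item[(ii)] Add independent $N(0,1)$ variables to the data before applying $\Delta_n$. The resulting detector attains the Gaussian rate (\ref{eq:gauss}) for every $\xi<1$ and every noise distribution, with or without a density.
\end{itemize}
\end{corollary}

The proof shows that, for $M=1$, part (i) holds uniformly over densities of regularity $s$ that share the constants in (C1) and in $J(a)\asymp a^{2s-4}$. In this sense the exponent $2s/(2s+1)$ is sharp.

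\begin{theorem}\label{th:sharp}
Let $1<s<2$ and $2s/(2s+1)<\xi<1$. There is a family $\Pcal$ of densities of regularity $s$ satisfying (C1) and (C2), all with common constants, and there are $\alpha>0$, $c>0$ and lengths $d\le n^\xi$, such that
$$
\inf_\Delta\sup_{p\in\Pcal}R_p\big(\Delta;\Fcal(\alpha,1,n^c\gamma)\big)\to1,
$$
where $\gamma$ is the rate (\ref{eq:regular}).
\end{theorem}

\section{Signals at a Known Location}\label{sec:location}

The new exponents are not caused by the search over locations. Suppose that we observe only $X_i=f(i/d)+\epsilon_i$, $1\le i\le d$, and let $d\to\infty$.

\begin{theorem}\label{th:location}
Let $p$ be known, have regularity $s\in(1,2]$ and satisfy (C2). Put
$$
\gamma_0=\min\left\{d^{-{2\alpha\over4\alpha+1}},\ d^{-{1\over4}-{(2-s)\alpha\over2+4(2-s)\alpha}}\right\}.
$$
Then $\Fcal(\alpha,M,\rho_d)$ admits a consistent test if $\rho_d/\gamma_0\to\infty$, and is undetectable if $\rho_d/\gamma_0\to0$.
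\end{theorem}

In particular, the minimax rate of testing in regression with Laplace errors is $d^{-(1+2\alpha)/(4+4\alpha)}$ for $\alpha<1/2$, and is Ingster's rate for $\alpha\ge1/2$.

\section{Discussions}\label{sec:disc}

For a single location parameter, the difficulty of testing is described by the distance between $p$ and $p_t$. For a signal of unknown shape, positive and negative shifts can cancel to first order, and the distance between $p$ and $(p_t+p_{-t})/2$ matters as well. This is why $J$ enters (\ref{eq:rate}), and why two densities with the same Fisher information can have different rates.

Three questions are not settled here. First, (C2) fails for uniform noise, where a shift in either direction leaves the support. Theorem \ref{th:upper} still applies, but we do not claim that it is sharp for such noise. For unbounded densities we have only Corollary \ref{co:default}(ii). Second, Theorem \ref{th:sharp} shows that unknown noise can have a polynomial cost once $d$ exceeds $n^{2s/(2s+1)}$ by a power of $n$, but it does not determine that cost. Third, our results concern rates and not sharp constants.

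\section{Proofs}\label{sec:proof}

The positive constants $c$ and $C$ may change from line to line. We begin with some properties of $I$ and $J$ under (C1). Both are nonincreasing, while $a^2I(a)$ and $a^4J(a)$ are nondecreasing and at most $\|p\|_2^2\le C_0$. Comparison of integrands and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:F1}
a^2J(a)\le I(a),\qquad I^2(a)\le C_0J(a),\qquad I(a)-I(b)\le b^2J(a)\quad(a\le b).
\end{equation}
For $a\le1$, condition (C1) yields
\begin{equation}\label{eq:F2}
I(a)\le(1+C_0)\int_{|\omega|\le1/a}\omega^2\,d\nu,\qquad J(a)\le(1+C_0)\int_{|\omega|\le1/a}\omega^4\,d\nu.
\end{equation}
The function $V_k(a)=\int\min(a^2\omega^2,1)^kd\nu$ satisfies $aV_k'(a)=2k\int_{|\omega|\le1/a}(a\omega)^{2k}d\nu$. By (\ref{eq:F2}), this is at least $\kappa V_k(a)$ for $k=1,2$, where $\kappa=2/(1+C_0)$. Hence, for $t\le a\le1$,
\begin{equation}\label{eq:F3}
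\max\left\{{t^2I(t)\over a^2I(a)},\ {t^4J(t)\over a^4J(a)},\ {u(t)\over u(a)}\right\}\le(t/a)^\kappa.
\end{equation}
Monotonicity also gives $\Phi_k(a)\le(a/t)^2\Phi_k(t)$. Choosing $t$ by (\ref{eq:F3}) so that $u(t)\le1$ or $u(t)\le L$, we get, for all $a\le1$,
\begin{equation}\label{eq:F4}
\Phi_1(a)\le(1\vee u(a))^{2/\kappa}\gamma^2,\qquad\Phi_2(a)\le\big(1\vee(u(a)/L)\big)^{2/\kappa}\gamma^2.
\end{equation}
The same argument shows that the order of $\gamma$ is unchanged if $I$, $J$, $m$ or the bounds on $u$ in (\ref{eq:rate}) are altered by bounded factors.

\subsection{Noise of a known distribution}

\subsubsection{Lower bound}

We use priors built from bumps, as in Ingster (1993) and Cai and Yuan (2014). The bumps may be sparse, as in Rei{\ss} and Wahl (2019).

\begin{lemma}\label{le:prior}
Let $c_0>0$ be small enough in terms of $\alpha$ and $M$. Let $L\ge2$, $0<\delta\le1$, $0<a\le1$ and $m=m(a)$. Suppose that a density $p$ and a random sign $\sigma$ satisfy
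$$
\chi^2(p_{\sigma t},p)\le\delta a^2I_0\ \mbox{ a.s.},\qquad\chi^2(\bE_\sigma p_{\sigma t},p)\le\delta a^4J_0\qquad(0<t\le c_0a).
$$
Then there is a prior on $\{f\in\Hcal_\alpha(M):A^2\ge c_0^2\Phi/12\}$ whose likelihood ratio, based on the $d$ observations of the segment, has second moment at most $e^{2\delta L}$ under $H_0$. Here one may take
\begin{itemize}
\item[(i)] $\Phi=\min\{a^2,(L/(d[J_0+mI_0^2]))^{1/2}\}$, if $ma^2I_0\le1$ and $ma^4J_0\le1$;
\item[(ii)] $\Phi=\min\{a^2,L/(dI_0)\}$, if $ma^2I_0\le L$.
\end{itemize}
\end{lemma}

The proof is in the Appendix. To prove Theorem \ref{th:lower}, put $\delta=(1-\xi)/4$. By (C2) and (\ref{eq:F3}), the $\chi^2$ bounds of the lemma hold for every $a\le1$ with $I_0=I(a)$, $J_0=J(a)$ and one small $c_0$. Also $ma^4J(a)\le u(a)$. We therefore obtain a prior with $A^2\ge c\gamma^2$ and second moment at most $n^{2\delta}$. Place the signal in one of $\lfloor n/d\rfloor$ disjoint segments, chosen uniformly. The likelihood ratio is then an average of independent variables of mean one, and its null variance is at most $n^{2\delta}/\lfloor n/d\rfloor\to0$. So the total variation distance between the mixture and the null tends to zero. This proves Theorem \ref{th:lower}.

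\subsubsection{Explicit rates}

We prove Proposition \ref{pr:rates}. The calculation is valid for any $2\le L\le d$. Regularity $s$ gives $\nu(|\omega|>\lambda)\le\lambda^{-4}J(1/\lambda)\le C\lambda^{-2s}$ for $\lambda\ge1$. For $a=R/\lambda\le1$,
$$
ca^{2s}\le a^4J(a)\le a^4\int_{|\omega|\le\lambda}\omega^4d\nu+C\lambda^{-2s}.
$$
With $R$ a large constant, this proves (C1) for $\lambda\ge R$. For $1\le\lambda<R$ it suffices that $\int_{|\omega|\le1}\omega^4d\nu>0$. Next, $I(a)=\int_0^{1/a}2\lambda\,\nu(|\omega|>\lambda)\,d\lambda$ and $I(a)\ge\max\{I(1),a^2J(a)\}$. Thus $I(a)\asymp1$ if $s>1$, and $I(a)\asymp a^{2s-2}$ if $s<1$.

If $\alpha=0$, then $u$ is bounded and $\gamma^2\asymp(L/d)^{1/2}$, in agreement with both formulas. Let $\alpha>0$.

Suppose that $s>1$. The second supremum in (\ref{eq:rate}) is of order $L/d$, as is seen by taking $a^2=L/d$. Moreover,
$$
\Phi_1(a)\asymp\min\{a^2,\ (L/d)^{1/2}a^{2-s},\ L^{1/2}d^{-1}a^{-1/(2\alpha)}\}.
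$$
The third entry decreases in $a$, and meets the first two at
\begin{equation}\label{eq:cross}
a'=(L/d^2)^{\alpha\over4\alpha+1}\qquad\mbox{and}\qquad a''=d^{-{1\over4-2s+1/\alpha}}.
\end{equation}
The maximum is therefore $\min\{(a')^2,(L/d)^{1/2}(a'')^{2-s}\}$, attained at $a'\vee a''$. It remains to check the constraint on $u$. We have $u(a'')\asymp(a'')^{2s-2}\le1$. If $a'>a''$, then $u(a')\asymp L/(d(a')^2)$. This is bounded unless $(a')^2\le L/d$, in which case the second supremum dominates. This proves (\ref{eq:regular}).

Suppose that $s<1$. If $u\le1$, then $mI^2=uI/a^2\le CJ$, so that $\Phi_1(a)\asymp\min\{a^2,(L/d)^{1/2}a^{2-s}\}$. Also $\Phi_2(a)\asymp\min\{a^2,(L/d)a^{2-2s}\}$. Both expressions increase in $a$. Up to constants, the largest admissible values of $a$ are $d^{-\alpha/(1+2s\alpha)}$ for $\Phi_1$ and $(L/d)^{\alpha/(1+2s\alpha)}$ for $\Phi_2$. At these values the second entries are the squares of the two terms of (\ref{eq:irregular}). In $\Phi_2$ the second entry is the smaller one. If in $\Phi_1$ it is the larger one, then it is at most $(L/d)a^{2-2s}$, and so is dominated by the supremum of $\Phi_2$. This proves (\ref{eq:irregular}).

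\subsection{Noise of an unknown distribution}

\subsubsection{Type I error}

Under $H_0$ and given the training sample, the differences $D_{li}$, $i\in W$, are independent and symmetric. For $T_3$, condition also on the coins and on the differences with $\zeta_i=1$. Each statistic is then a self-normalized sum of independent symmetric variables. Conditioning on their absolute values and applying Hoeffding's inequality gives $\bP(|T_l|>x)\le2e^{-x^2/2}$. A union bound proves the first claim of Theorem \ref{th:upper}.

\subsubsection{Upper bound: preparations}

We may assume that $M=1$. Indeed, dividing the data by a fixed power of two preserves (C1), changes $\gamma$ by a bounded factor, and only relabels the statistics used below. We take the window $W=S$ and index it by $1,\ldots,d$. Its partners and training sample contain no signal. We condition on a training sample for which (\ref{eq:pilot}) holds. From here on the constants depend only on $\alpha$, $C_0$, the constant in (\ref{eq:pilot}) and a lower bound on $I(1)$.

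Put $r_l(t)=\bE g_l(\epsilon_1+t)-\bE g_l(\epsilon_1)$, so that $\bE D_{li}=r_l(\mu_i)$. The next two lemmas are proved in the Appendix.

\begin{lemma}\label{le:score}
Let $b\le1$, $I=I(b)$ and $J=J(b)$, and let $n$ be large.
\begin{itemize}
\item[(a)] If $db^2I\ge L$, then $\|g_1\|_\infty\le C/b$, and for all $t$,
$$
|r_1(t)|\le CI|t|,\qquad\bE g_1(\epsilon_1+t)^2\le CI,\qquad\bE g_1'(\epsilon_1+t)^2\le CI/b^2.
$$
Moreover $tr_1(t)\ge cIt^2$ for $|t|\le b$.
\item[(b)] If $db^4J\ge L$, then in addition $\|g_2\|_\infty\le C/b^2$ and $\bE g_2(\epsilon_1+t)^2\le CJ$. There is a number $\lambda$ with $\lambda^2\le J/I$ such that, uniformly in $t$,
$$
r_2(t)-\lambda r_1(t)\ge Jt^2\big(c\one\{|t|\le b\}-o(1)\big).
$$
\end{itemize}
\end{lemma}

If $db^2I(b)\ge L$, then $b\ge n^{-C}$ by (\ref{eq:F3}). Hence all bandwidths and nonzero thresholds chosen below are between $n^{-C}$ and $n^C$, and so lie within the range of $\Dcal$.

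A number is called dyadic if it is an integer power of two. An \emph{$a$-run} is a maximal interval of indices on which $\mu_i$ has constant sign and $a/4\le|\mu_i|\le a$, provided that its length is at least $c_1m(a)$. Let $\Pi_a$ be the union of the $a$-runs.

\begin{lemma}\label{le:runs}
There are $c_1\in(0,1]$ and $C$, depending only on $\alpha$, such that for every $f\in\Hcal_\alpha(1)$ and every dyadic $a_*\le1$,
$$
\sum_{i:\,|\mu_i|>a_*}\mu_i^2\le C\sum_{a\ {\rm dyadic},\ a_*<a\le1}a^2|\Pi_a|.
$$
\end{lemma}

We shall choose a large constant $G\ge4$, and then $\overline c$ large in terms of $G$. The constants $c$ and $C$ depend on neither. Define
$$
\theta(a)=\min\left\{a^2,\left({L\over dJ(a)}\right)^{1/2}\right\},\qquad\beta(a)=\left({L\over d\,m(a)I^2(a)}\right)^{1/2},
$$
and let $a_*$ be the largest dyadic $a\le1$ with $\theta(a)\le G\gamma^2$. Fix a signal with $A\ge\overline c\gamma$. At least half of $\sum\mu_i^2=dA^2$ comes either from the values with $|\mu_i|\le a_*$ or from those with $|\mu_i|>a_*$. We treat the two cases in turn.

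\subsubsection{Upper bound: low values}

In the first case $a_*^2\ge A^2/2>G\gamma^2$. Put $b=a_*$, $I=I(b)$ and $J=J(b)$. Since $\theta(b)\le G\gamma^2$, we must have $(L/(dJ))^{1/2}\le G\gamma^2<b^2$. Thus $db^2I\ge db^4J\ge L$, and Lemma \ref{le:score} gives $\sum_i(r_2-\lambda r_1)(\mu_i)\ge cJdA^2$. It follows that
$$
\max\left\{{|\sum_ir_1(\mu_i)|\over\sqrt{dI}},\ {|\sum_ir_2(\mu_i)|\over\sqrt{dJ}}\right\}\ge c\sqrt{dJ}\,A^2\ge{c\,\overline c^2\over G}\sqrt L.
$$
The variance of $\sum D_{2i}$ and the mean of $\sum D_{2i}^2$ are at most $CdJ$. The variance of $\sum D_{2i}^2$ is at most $CdJ/b^4\le C(dJ)^2/L$. The same bounds hold for $D_{1i}$, with $I$ and $b^2$ in place of $J$ and $b^4$. By Chebyshev's inequality, if $\overline c$ is large, then $\max(|T_1|,|T_2|)>4\sqrt L$ with probability $1-O(1/L)$.

\subsubsection{Upper bound: high values}

In the second case we divide the dyadic heights in $(a_*,1]$ into groups on which $I$ is nearly constant. Let $a_1=2a_*$. Given $a_j$, let $b_j$ be the largest dyadic $b\le1$ with $I(b)\ge I(a_j)/2$. Stop if $b_j=1$, and otherwise put $a_{j+1}=2b_j$. Write
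$$
I_j=I(b_j),\quad u_j=u(a_j),\quad N_j={d\over m(a_j)},\quad m_j=\left\lceil{c_1m(a_j)\over8}\right\rceil,\quad U_j=m_jb_j^2I_j,
$$
$$
E_j=dI_jA^2,\qquad\pi_j={1\over dA^2}\sum_{a\ {\rm dyadic},\ a_j\le a\le b_j}a^2|\Pi_a|.
$$
Lemma \ref{le:runs} gives $\sum_j\pi_j\ge c$. Each index lies in at most three of the sets $\Pi_a$, so $\pi_j\le48$.

\medskip\noindent{\it Step 1: properties of the groups.} Let $a\in(a_*,1]$ be dyadic, so that $\theta(a)>G\gamma^2$. First,
\begin{equation}\label{eq:G1}
{L\over dI(a)}\le\min\left\{a^2,\ \big(1\vee(u(a)/L)\big)^{2/\kappa}\gamma^2\right\}.
\end{equation}
Indeed, $L/(dI(a))\le a^2$ follows from $m(a)\le d$ if $u(a)>L$, and from $\Phi_2(a)\le\gamma^2<a^2$ otherwise. The left side of (\ref{eq:G1}) therefore equals $\Phi_2(a)$, and (\ref{eq:F4}) applies.

Second, (\ref{eq:F4}) gives
\begin{equation}\label{eq:G0}
\min\{\theta(a),\beta(a)\}\le\sqrt2\,(1\vee u(a))^{2/\kappa}\gamma^2.
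\end{equation}
If $u(a)\le1$, the minimum is $\beta(a)$, because $\theta(a)>G\gamma^2$. If $u(a)>1$ and $d/m(a)>L$, it is again $\beta(a)$, because $\beta=a^2(Lm/d)^{1/2}/u\le a^2$ and $J\le I/a^2\le mI^2$. Hence
\begin{equation}\label{eq:G2}
{\sqrt{N_jL}\over dI(a_j)}=\beta(a_j)\le\sqrt2\,(1\vee u_j)^{2/\kappa}\gamma^2\qquad\mbox{whenever }N_j>L.
\end{equation}

Third,
\begin{equation}\label{eq:G3}
U_1\ge cG^c,\qquad u_2\ge U_1,\qquad u_{j+1}\ge2^\kappa u_j,\qquad U_j\ge cu_j.
\end{equation}
The last three inequalities follow from monotonicity and (\ref{eq:F3}). The first follows from the last unless $\sqrt2(1\vee u_1)^{2/\kappa}\le\sqrt G$. In that case (\ref{eq:G0}) gives $\beta(a_1)\le\sqrt G\gamma^2<\theta(a_1)/\sqrt G$, so that $m(a_1)I^2(a_1)>GJ(a_1)$. We also have $b_1^2\ge cI(a_1)/J(a_1)$. If $b_1<1$, this holds because $I(a_1)/2<I(a_1)-I(2b_1)\le4b_1^2J(a_1)$ by (\ref{eq:F1}). If $b_1=1$, it holds because $I(a_1)/J(a_1)\le C_0/I(1)$. Therefore $U_1\ge c\,m(a_1)I^2(a_1)/J(a_1)\ge cG$, which proves (\ref{eq:G3}). In particular, all $U_j\ge1$ when $G$ is large.

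\medskip\noindent{\it Step 2: the statistic $T_3$ for one group.} Fix $j$ and drop it from $b_j,I_j,u_j,N_j,m_j,U_j,E_j$ and $\pi_j$. We use bandwidth $b$ and bins of length $m$. There are at most $CN$ bins, and Lemma \ref{le:score}(a) applies by (\ref{eq:G1}). For a bin $B$ put
$$
Y_B={\sum_B\zeta_iD_{1i}\over\sqrt{mI}},\quad\tilde Y_B={\sum_B(1-\zeta_i)D_{1i}\over\sqrt{mI}},\quad V_B={\sum_BD_{1i}^2\over mI},\quad e_B=I\sum_B\mu_i^2.
$$
We measure $\tau$ and $\tau'$ in units of $\sqrt{mI}$. The numerator of $T_3$ is then $\sum_Bh(Y_B)\tilde Y_B$, and its squared denominator is at most $\sum_Bh(Y_B)^2V_B$. Different bins are independent. The variables $Y_B$ and $\tilde Y_B$ have the common mean $y_B=\sum_Br_1(\mu_i)/(2\sqrt{mI})$. We have $y_B^2\le Ce_B$ and $\sum_Be_B\le E$.

Call a bin good if it lies inside an $a$-run for some dyadic $a\in[a_j,b_j]$. Such a bin has $c\,mIa^2\le y_B^2\le CU$ by Lemma \ref{le:score}(a). Either $m=1$ or each of these runs has length at least $4m$, so good bins cover at least half of each run. Consequently, for some constants $c_2$ and $C_2$,
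\begin{equation}\label{eq:good}
\sum_{B\ {\rm good}}y_B^2\ge c\pi E,\qquad c_2\sqrt u\le|y_B|\le C_2\sqrt U/2\quad\mbox{for good }B.
\end{equation}
We may take $C_2$ large. Choose $\tau'\in[C_2\sqrt U,2C_2\sqrt U]$. For a large constant $u_0$, choose $\tau=0$ if $u\le u_0$, and $\tau\in[c_2\sqrt u/8,c_2\sqrt u/4]$ otherwise.

We first bound the mean of the numerator. Given the coins, $Y_B$ and $\tilde Y_B$ are independent with means $y_B+w$ and $y_B-w$, where $w=\sum_B(\zeta_i-1/2)r_1(\mu_i)/\sqrt{mI}$. Here $|w|\le C\sqrt{e_B}$. Since $U\le C_0m$, we also have $\bE w^2\le Ce_B/m\le Ce_B/U$. Let
$$
Z_0={\sum_B\zeta_i\,(g_1(\epsilon_i)-g_1(X_i'))\over\sqrt{mI}},\qquad\Psi(y)=\bE\,[h(y+Z_0)\mid\zeta].
$$
Given the coins, $Z_0$ is symmetric with variance at most $C$. The variable $Y_B-y_B-w-Z_0$ is conditionally centered, with conditional variance at most
$$
{1\over mI}\sum_B\mu_i^2\ \sup_t\bE g_1'(\epsilon_1+t)^2\le{Ce_B\over U}.
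$$
Since $h$ is $1$-Lipschitz, $\bE[h(Y_B)\mid\zeta]$ differs from $\Psi(y_B)$ by at most $|w|+C\sqrt{e_B/U}$. Also $|\Psi(y)|\le|y|$. Multiplying by $y_B-w$ and averaging over the coins, we obtain
$$
\bE\,h(Y_B)\tilde Y_B\ge\bE\,y_B\Psi(y_B)-Ce_B/\sqrt U.
$$
The function $\Psi$ is odd, and
$$
\Psi(y)=\int_0^y\bP\big(\tau\le|x+Z_0|<\tau+\tau'\mid\zeta\big)\,dx.
$$
Thus $y_B\Psi(y_B)\ge0$ for every bin. Suppose that $B$ is good and $|y_B|/2\le x\le|y_B|$. The event in the integral contains $\{|Z_0|<\tau\}$ if $\tau>0$, and contains $\{|Z_0|<\tau'/2\}$ if $\tau=0$. Its probability is at least $1/2$ when $u_0$ and $C_2$ are large, so $y_B\Psi(y_B)\ge y_B^2/4$. By (\ref{eq:good}),
\begin{equation}\label{eq:mean}
\bE\sum_Bh(Y_B)\tilde Y_B\ge(c\pi-CU^{-1/2})E.
\end{equation}

We next bound the fluctuations. The variables $Z=Y_B-y_B$ and $\tilde Z=\tilde Y_B-y_B$ are sums of independent centered terms bounded by $C/\sqrt U\le C$, with total variance at most $C$. By Bernstein's inequality they have exponential tails. Hence $R_B=(|Z|-\tau)_+$ satisfies $\bE R_B^8\le C\rho^4$, where
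$$
\rho=\rho_j=\exp(-c_3\sqrt{u_j})
$$
for a small constant $c_3>0$. The variable $V_B$ has mean at most $C$ and is a sum of independent terms in $[0,C/U]$. So $\var(V_B)\le C/U$, and each moment of $V_B$ is bounded. Now
\begin{equation}\label{eq:hsq}
h(Y_B)^2\le2\min(y_B^2,\tau'^2)+2R_B^2.
\end{equation}
By this bound and H\"older's inequality,
$$
\var\big(h(Y_B)\tilde Y_B\big)\le\bE\big[h(Y_B)\tilde Z+(h(Y_B)-h(y_B))y_B\big]^2\le C(y_B^2+\rho).
$$
Since $\tau'^2\le CU$, the product of $V_B$ and the right side of (\ref{eq:hsq}) likewise has mean and variance at most $C(y_B^2+\rho)$.

Put $v_j=E_j+N_j\rho_j+L$. Summing over bins, we find that the numerator of $T_3$ has variance at most $Cv_j$, and that its squared denominator is at most $Cv_j$ with probability $1-O(1/L)$. Combining this with (\ref{eq:mean}), we obtain a constant $C_3$ such that $T_3>4\sqrt L$ with probability $1-O(1/L)$ whenever
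\begin{equation}\label{eq:suff}
\pi_j\ge C_3U_j^{-1/2}\qquad\mbox{and}\qquad(\pi_jE_j)^2\ge C_3Lv_j.
\end{equation}

\medskip\noindent{\it Step 3: choice of the group.} Let $\eta_j=(L/E_j)^{1/2}$ if $u_j\le GL$, and $\eta_j=L/u_j$ otherwise. Put
$$
\vartheta_j=U_j^{-1/2}+\one\{N_j>L\}{\sqrt{\rho_jN_jL}\over E_j}+\eta_j.
$$
By (\ref{eq:G3}), the first terms sum to at most $CG^{-c}$. By (\ref{eq:G2}) and the geometric growth of $u_j$, the second terms sum to at most
$$
C\,\overline c^{\,-2}\sum_j\sqrt{\rho_j}\,(1\vee u_j)^{2/\kappa}\le C\,\overline c^{\,-2}.
$$
By (\ref{eq:G1}) and $I(a_{j+1})<I(a_j)/2$, the $\eta_j$ with $u_j\le GL$ sum to at most $CG^{1/\kappa}/\overline c$. The remaining $\eta_j$ sum to at most $C/G$. So $\sum_j\vartheta_j$ can be made arbitrarily small by taking first $G$ and then $\overline c$ large. Since $\sum_j\pi_j\ge c$, for any prescribed $C_4\ge1$ we can ensure that $\pi_j\ge C_4\vartheta_j$ for some $j$.

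For this $j$ put $x=\pi_jE_j$. If $u_j\le GL$, then $x^2\ge C_4^2LE_j$. If $u_j>GL$, then $x\ge C_4LE_j/u_j$. Moreover $x\ge cu_j$, because $\pi_j>0$ means that the group contains a run. In both cases $x^2\ge cC_4LE_j$. As $x\le48E_j$, it follows that $x\ge cC_4L$. Finally, either $N_j\rho_j\le L$ or $x^2\ge C_4^2LN_j\rho_j$. Therefore $x^2\ge cC_4Lv_j$, and (\ref{eq:suff}) holds if $C_4$ is large. This completes the proof of Theorem \ref{th:upper}.

\subsubsection{The default pilots}

We prove Corollary \ref{co:default}. By Plancherel's identity, the kernel estimate with bandwidth $t$ satisfies
$$
\bE\|q-p\|_2^2\le\nu(|\omega|>1/t)+C/(nt).
$$
Truncation to $[0,T]$ with $T\ge\|p\|_\infty$ does not increase the error. Under regularity $s$ the first term is $O(t^{2s})$, and the best $t\in\Dcal$ gives $O(n^{-2s/(2s+1)})$. If $d\le n^{2s/(2s+1)}$, Markov's inequality yields (\ref{eq:pilot}) with $\delta_n=L^{-1/2}$. Under (C1) alone, the first term is $O(t^\kappa)$ by (\ref{eq:F3}), and we may take $\xi(p)=\kappa/(1+\kappa)$. This proves (i).

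In (ii) the new noise has a bounded density with $\nu(d\omega)\le e^{-\omega^2}d\omega$, so it has regularity two. A dyadic $t\in[L^{-1/2}/2,L^{-1/2}]$ gives an error $O(\sqrt L/n)$. Hence (\ref{eq:pilot}) holds for every $\xi<1$.

\subsubsection{Lower bound for longer segments}

We prove Theorem \ref{th:sharp}. The idea is that the fine structure of $p$ cannot be learned from the data, so the noise is effectively smoother than it is.

Let $\psi\not\equiv0$ be smooth and supported in $[1/4,3/4]$, with $\int\psi=0$. For each $j\ge1$ take $\lceil2^j/j^2\rceil$ cells $Q=[x_Q,x_Q+2^{-j})$, with all cells of all levels disjoint and contained in $[0,3]$. For a cell of level $j$ put $\psi_Q(x)=c_5\,j2^{-js}\psi(2^j(x-x_Q))$. With $\phi$ the standard normal density, let $\Pcal$ consist of the functions
$$
p^z=\phi+\sum_Qz_Q\psi_Q,\qquad z_Q=\pm1.
$$
We take $c_5$ so small that $|p^z-\phi|\le\phi/2$.

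Level $j$ contributes at most $C2^{-js}\min(1,4^jt^2)$ to $\|p^z_t+p^z_{-t}-2p^z\|_2$, so this norm is $O(t^s)$. For $t=2^{-j}/4$, its restriction to the middle halves of the cells of level $j$ is at least $ct^s-Ct^2$. So all $p^z$ have regularity $s$ with common constants. Their characteristic functions are at least $e^{-1/2}-1/2$ in modulus on $[-1,1]$, so the proof of Proposition \ref{pr:rates} gives (C1) with a common constant. Since $p^z\ge\phi/2$, and $p^z=\phi$ outside $[0,3]$, the same is true of (C2).

Choose $\xi_1$, $\xi_2$ and $\alpha$ with
$$
{2s\over2s+1}<\xi_1<\xi_2<\min\left\{\xi,{4s+1\over4s+2}\right\},\qquad2s<4-2s+{1\over\alpha}<(2s+1)\xi_1.
$$
Let $d=\lfloor n^{\xi_1}\rfloor$ and $n'=\lfloor n^{\xi_2}\rfloor$, and allow the signal only among the first $n'$ observations. Under both hypotheses, draw the signs $z_Q$ independently and uniformly. Reveal the signs of the levels with $2^j\le n^{1/(2s+1)}$. Condition on these signs and on $X_{n'+1},\ldots,X_n$, whose joint law is the same under both hypotheses. The likelihood factorizes over cells, so the signs remain independent. Let $\bar z_Q$ be their conditional means, and put $\bar p=p^{\bar z}$.

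For an unrevealed cell of level $j$, fix all other signs, and let $P_\pm$ be the densities of the conditioning sample when $z_Q=\pm1$. Then $\bar z_Q=(P_+-P_-)/(P_++P_-)$. By subadditivity of the squared Hellinger distance,
$$
\bE\bar z_Q^2={1\over2}\int{(P_+-P_-)^2\over P_++P_-}\le\int\big(\sqrt{P_+}-\sqrt{P_-}\big)^2\le Cnj^22^{-(2s+1)j}.
$$
Consequently
$$
\bE\|\bar p''\|_2^2\le C+C\sum_j2^{(4-2s)j}\min\{1,nj^22^{-(2s+1)j}\}\le n^{{4-2s\over2s+1}+o(1)}.
$$
Also $\|\bar p'\|_2\le C$, because $s>1$. With probability tending to one, therefore, for a symmetric sign $\sigma$ and all $t\le1$,
\begin{equation}\label{eq:pbar}
\chi^2(\bar p_{\pm t},\bar p)\le Ct^2,\qquad\chi^2(\bE_\sigma\bar p_{\sigma t},\bar p)\le t^4n^{{4-2s\over2s+1}+o(1)}.
\end{equation}

Next we compare the conditional law of $(\epsilon_1,\ldots,\epsilon_{n'})$ with $\bar p^{\otimes n'}$. Let $z$ and $z'$ be conditionally independent copies of the signs, and let $w_Q=\int\psi_Q^2/\bar p\le Cj^22^{-(2s+1)j}$. One plus the $\chi^2$ divergence between the two laws equals
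$$
\bE\Big(1+\sum_Qw_Q(z_Q-\bar z_Q)(z_Q'-\bar z_Q)\Big)^{n'}\le\exp\Big(8(n')^2\sum_{Q\ {\rm unrevealed}}w_Q^2\Big),
$$
where we used $1+x\le e^x$ and Hoeffding's lemma. The exponent is at most $n^{2\xi_2-(4s+1)/(2s+1)+o(1)}\to0$. Total variation distance is unchanged when a signal is added to both vectors. Up to $o(1)$ in the risk, the conditional problem is therefore detection among $n'$ observations with i.i.d.\ noise of density $\bar p$.

Let $a''$ be as in (\ref{eq:cross}). By (\ref{eq:regular}) and the choice of $\alpha$,
$$
m(a'')\asymp(a'')^{2s-4}\ge n^{{4-2s\over2s+1}+c},\qquad\gamma^2\le C\left({L\over d\,m(a'')}\right)^{1/2}\le n^{-c}(a'')^2.
$$
Take $a=n^{-c'}a''$ with $c'>0$ small, and $\delta=(\xi_2-\xi_1)/4$. Then $m(a)a^2\to0$. By (\ref{eq:pbar}), Lemma \ref{le:prior}(i) applies to $\bar p$, with $I_0$ a constant and $J_0=m(a)$. It gives a prior with second moment at most $n^{2\delta}=o(n'/d)$, and with
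$$
A^2\ge c\min\left\{a^2,\left({L\over d\,m(a)}\right)^{1/2}\right\}\ge n^{c''}\gamma^2
$$
for some $c''>0$. Averaging over $\lfloor n'/d\rfloor$ disjoint locations, as in the proof of Theorem \ref{th:lower}, proves Theorem \ref{th:sharp}.

\subsection{Signals at a known location}

We prove Theorem \ref{th:location}. Regard $L\ge2$ as a free parameter in (\ref{eq:rate}), and write $\gamma(L)$ for the result. By (\ref{eq:regular}), $\gamma(2)\asymp\gamma_0$ and $\gamma(L)\le C\sqrt L\,\gamma_0$.

For any $\delta\in(0,1]$, Lemma \ref{le:prior} with $L=2$, together with (C2) and (\ref{eq:F3}), gives a prior with $A\ge c(\delta)\gamma_0$ and second moment at most $e^{4\delta}$. Since $\delta$ is arbitrary, the lower bound follows.

For the upper bound, let $L\to\infty$ so slowly that $L=o(d)$ and $\gamma(L)=o(\rho_d)$. Take $q=p$, and simulate the partners from $p$. The power analysis in the proof of Theorem \ref{th:upper} uses only $T_1$, $T_2$ and one statistic $T_3$ for each group, with parameters determined by $p$, $\alpha$, $M$, $d$ and $L$. Since $I\asymp1$, the number of groups is bounded. The test that rejects when one of these statistics exceeds $4\sqrt L$ in absolute value therefore has type I error $O(e^{-8L})$ and type II error $O(1/L)$.

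\section*{Appendix}

\subsection*{Proof of Lemma \ref{le:prior}}

Let $\varphi$ be smooth and supported in $(0,1)$, with $0\le\varphi\le1$ and $\varphi=1$ on $[1/4,3/4]$. Put $N=\lfloor d/m\rfloor$ and consider
$$
f(x)=c_0a\sum_{l=0}^{N-1}z_l\,\varphi\left({dx-1/2\over m}-l\right),\qquad z_l\in\{0,\pm1\}.
$$
The bumps occupy disjoint slots of $m$ observations. Since $a(d/m)^\alpha\le1$, we have $f\in\Hcal_\alpha(M)$ for small $c_0$. In an occupied slot, $|f|=c_0a$ at a third or more of the grid points. So if $k$ slots are occupied, then $A^2\ge c_0^2a^2k/(6N)$.

For (ii), occupy $k=\min\{N,\lfloor L/(ma^2I_0)\rfloor\}$ fixed slots, using a sign that $\sigma$ takes with positive probability. The second moment is at most $(1+\delta a^2I_0)^{km}\le e^{\delta L}$, and $a^2k/N\ge\Phi/2$.

For (i), first consider one bump, with values $\sigma t_1,\ldots,\sigma t_m$. Put $v_i^\sigma=p_{\sigma t_i}(X_i)/p(X_i)-1$. The likelihood ratio is
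$$
\bE_\sigma\prod_{i=1}^m(1+v_i^\sigma)=\sum_{V\subset\{1,\ldots,m\}}\bE_\sigma\prod_{i\in V}v_i^\sigma,
$$
and the terms are orthogonal under $H_0$. A term with $|V|=1$ has second moment at most $\delta a^4J_0$. By Jensen's inequality, any term has second moment at most $(\delta a^2I_0)^{|V|}$. With $x=\delta ma^2I_0\le1$, the variance is therefore at most
$$
\delta ma^4J_0+e^x-1-x\le\delta w,\qquad\mbox{where }w=ma^4(J_0+mI_0^2)\le2.
$$
Let $k=\min\{N,\lfloor(LN/w)^{1/2}\rfloor\}\ge1$, and form $k$ disjoint sets of $\lfloor N/k\rfloor$ slots. Independently in each set, occupy one uniformly chosen slot with a sign distributed as $\sigma$. The second moment is at most
$$
\big(1+\delta w/\lfloor N/k\rfloor\big)^k\le\exp(2\delta wk^2/N)\le e^{2\delta L},
$$
and again $a^2k/N\ge\Phi/2$.

\subsection*{Proof of Lemma \ref{le:score}}

Put $e=\|q-p\|_2$. By (\ref{eq:pilot}), $e=o(b\sqrt I)$ in case (a) and $e=o(b^2\sqrt J)$ in case (b). The bounds on $\|g_l\|_\infty$ follow from $\|q\|_\infty\le C$. Plancherel's identity gives
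$$
\|g_1\|_2\le2\sqrt I+2e/b,\qquad\|g_1'\|_2\le2\|g_1\|_2/b,\qquad\|g_2\|_2\le4\sqrt J+4e/b^2.
$$
Since $p$ is bounded, the bounds on second moments follow.

Let $F_q(t)=\bE(q*K_b)(\epsilon_1+t)$, so that $r_1(t)=F_q'(0)-F_q'(t)$ and $r_2(t)=F_q''(t)-F_q''(0)$. For $q=p$ we have
$$
F_p(t)=\int\hat K(b\omega)\cos(t\omega)\,\nu(d\omega).
$$
By the Cauchy--Schwarz inequality, for $k=2,3,4$,
\begin{equation}\label{eq:Ferr}
\|F_q^{(k)}-F_p^{(k)}\|_\infty\le e\Big(\int_{|\omega|\le2/b}\omega^{2k}d\nu\Big)^{1/2}\le Ce\,b^{2-k}\sqrt J.
\end{equation}
By (\ref{eq:F1}), the right side is $o(b^{2-k}I)$. Hence $\|F_q''\|_\infty\le CI$ and $\|F_q'''\|_\infty\le CI/b$, and in particular $|r_1(t)|\le CI|t|$. For $|t|\le b$, the integrand in
$$
-tF_p'(t)=\int\hat K(b\omega)\,t\omega\sin(t\omega)\,\nu(d\omega)
$$
is nonnegative, and it is at least $t^2\omega^2/2$ for $|\omega|\le1/b$. By (\ref{eq:F2}) and (\ref{eq:Ferr}), $tr_1(t)\ge cIt^2$. This proves (a), and also shows that $-F_q''(0)\ge cI$.

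For (b), condition (\ref{eq:F2}) gives
$$
F_p''(t)-F_p''(0)=\int\hat K(b\omega)\,\omega^2(1-\cos t\omega)\,\nu(d\omega)\ge cJt^2\one\{|t|\le b\}.
$$
Since $F_p'''(0)=0$, Taylor's formula and (\ref{eq:Ferr}) yield, uniformly in $t$,
$$
r_2(t)=F_p''(t)-F_p''(0)+F_q'''(0)\,t+o(J)\,t^2,\qquad r_1(t)=-F_q''(0)\,t+O(I/b)\,t^2.
$$
Take $\lambda=-F_q'''(0)/F_q''(0)$, so that the linear terms in $r_2-\lambda r_1$ cancel. We have $|\lambda|\le Ce\sqrt J/(bI)$. Thus $\lambda^2=o(J/I)$ and $|\lambda|I/b=o(J)$, which proves (b).

\subsection*{Proof of Lemma \ref{le:runs}}

Let $|\mu_i|>a_*$. Define $a=a(i)$ as the largest dyadic $a\le1$ for which some $i'$ with $|i'-i|<m(a)$ has $|\mu_{i'}|>a/2$. The value $2a_*$ qualifies, so $a>a_*$. Write $m=m(a)$ and $V=\{x\in\{1,\ldots,d\}:|x-i|<m\}$, so that $m\le|V|<2m$. We have $|\mu_x|\le a$ on $V$, by maximality if $a<1$ and because $|f|\le1$ if $a=1$.

We claim that $i'$ lies in an $a$-run when $c_1$ is small. If $m$ is at most a constant $m_0=m_0(\alpha)$, this holds for any $c_1\le1/m_0$. Otherwise $\alpha>0$ and $(m/d)^\alpha\le Ca$, and we show that
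\begin{equation}\label{eq:local}
|\mu_x-\mu_y|\le Ca\,(|x-y|/m)^{\min(\alpha,1)},\qquad x,y\in V.
\end{equation}
For $\alpha\le1$ this is the H\"older condition. For $\alpha>1$, let $P$ be the Taylor polynomial of $f$ at $i/d$ of degree $r=\lceil\alpha\rceil-1$. On the interval spanned by $V/d$ we have $|f-P|\le Ca$ and $|f'-P'|\le Cad/m$. Thus $|P|\le Ca$ at the points of $V/d$. If $m_0$ is large, we can select $r+1$ of these points at mutual distances at least $cm/d$. Lagrange interpolation at them gives $|P'|\le Cad/m$ on the interval, and (\ref{eq:local}) follows.

By (\ref{eq:local}), $|\mu_x-\mu_{i'}|\le a/4$ on a subinterval of $V$ that contains $i'$ and has at least $c_1m$ points. This proves the claim.

Every $i$ with $a(i)=a$ thus has $|\mu_i|\le a$ and lies within distance $m(a)$ of an $a$-run. The $a$-runs are disjoint and have length at least $c_1m(a)$, so there are at most $(1+2/c_1)|\Pi_a|$ such indices. Summing over $a$ proves the lemma.

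\begin{thebibliography}{99}
\bibitem{a1} Arias-Castro, E., Castro, R. M., T\'anczos, E. and Wang, M. (2018). Distribution-free detection of structured anomalies: permutation and rank-based scans. {\it J. Amer. Statist. Assoc.} {\bf 113}, 789--801.
\bibitem{a2} Arias-Castro, E., Donoho, D. L. and Huo, X. (2005). Near-optimal detection of geometric objects by fast multiscale methods. {\it IEEE Trans. Inform. Theory} {\bf 51}, 2402--2425.
\bibitem{c1} Cai, T. T., Jeng, X. J. and Li, H. (2012). Robust detection and identification of sparse segments in ultrahigh dimensional data analysis. {\it J. Roy. Statist. Soc. B} {\bf 74}, 773--797.
\bibitem{c2} Cai, T. T. and Yuan, M. (2014). Rate-optimal detection of very short signal segments. arXiv:1407.2812.
\bibitem{c3} Cai, T. T. and Zhou, H. H. (2009). Asymptotic equivalence and adaptive estimation for robust nonparametric regression. {\it Ann. Statist.} {\bf 37}, 3204--3235.
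\bibitem{e} Efron, B. (1969). Student's $t$-test under symmetry conditions. {\it J. Amer. Statist. Assoc.} {\bf 64}, 1278--1302.
\bibitem{g} Grama, I. and Nussbaum, M. (2002). Asymptotic equivalence for nonparametric regression. {\it Math. Methods Statist.} {\bf 11}, 1--36. arXiv:2412.14800.
\bibitem{i} Ingster, Yu. I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives, I--III. {\it Math. Methods Statist.} {\bf 2}.
\bibitem{j} Jeng, X. J., Cai, T. T. and Li, H. (2010). Optimal sparse segment identification with application in copy number variation analysis. {\it J. Amer. Statist. Assoc.} {\bf 105}, 1156--1166.
\bibitem{k1} Kim, I. and Ramdas, A. (2024). Dimension-agnostic inference using cross U-statistics. {\it Bernoulli} {\bf 30}, 683--711.
\bibitem{k2} Kitada, K. and Sato, H. (1989). On the absolute continuity of infinite product measure and its convolution. {\it Probab. Theory Related Fields} {\bf 81}, 609--627.
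\bibitem{n} Neyman, J. and Scott, E. L. (1966). On the use of $C(\alpha)$ optimal tests of composite hypotheses. {\it Bull. Inst. Internat. Statist.} {\bf 41}, 477--497.
\bibitem{r} Rei{\ss}, M. and Wahl, M. (2019). Functional estimation and hypothesis testing in nonparametric boundary models. {\it Bernoulli} {\bf 25}. arXiv:1708.02854.
\bibitem{s} Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. {\it Ann. Statist.} {\bf 3}, 267--284.
\bibitem{w} Wang, Q. and Gao, C. (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.
\end{thebibliography}

\end{document}
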